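# Optimal confidence bounds for distributed Gaussian regression

Claude

*Autonomous unpublished manuscript*

**Abstract** A network of agents observes a Gaussian random field, with noise variance $\sigma^2$, at $M$ independent random locations. It estimates the field by average consensus in the span of $E$ kernel eigenfunctions, all bounded by $\sqrt k$. We ask which error can be guaranteed with probability $1-\alpha$ over the locations. The existing bound for this estimator requires $M$ of order $kE\log(E/\alpha)$. We prove one that requires only order $k(E+\log(1/\alpha))$. For a stabilized version of the estimator, which exchanges the same numbers, the new bound is optimal. For every spectrum, every noise level, $k\ge4$ and $\alpha\le0.05$, no estimator admits a better guarantee in terms of these quantities, up to universal factors in the error and in $M$. If the $n$-th eigenvalue is of order $n^{-\beta}$, the optimal guarantee is of order $(\sigma^2/M)^{1-1/\beta}+(k/M)^{\beta-1}+(k\log(1/\alpha)/M)^{\beta}$.

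*Keywords:* Gaussian processes, distributed estimation, Karhunen-Loève expansion, random design, matrix Chernoff bounds, average consensus

## 1. INTRODUCTION

Sensor networks are often asked to reconstruct a spatial field from scattered, noisy samples. Under a Gaussian prior the best reconstruction is the posterior mean, but computing it requires gathering all $M$ samples in one place. A scalable alternative keeps only $E$ terms of the Karhunen-Loève (KL) expansion of the prior. The agents then need to average just one $E\times E$ matrix and one vector.

The accuracy of this estimate depends on where the samples fall. A designer therefore needs an error level that is exceeded only with a prescribed probability $\alpha$. This paper determines the smallest such level that can be deduced from the kernel eigenvalues and a bound on the eigenfunctions.

**Literature review:** our starting point is Theorem 5 of Pillonetto, Schenato and Varagnolo (hereafter PSV), which bounds the error when $M\gtrsim kE\log(E/\alpha)$. Pillonetto et al. (2019, Def. 3 and Thm. 4) keep this condition. They state the bound for the mean error conditional on an event of probability at least $1-\alpha$, which is a weaker guarantee.

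A product of a dimension and a logarithm is the usual requirement in this area. It appears for least squares in Cohen et al. (2013), for ridge regression, with an effective dimension, in Hsu et al. (2014), and for worst-case recovery in Kämmerer et al. (2021). It serves to keep every eigenvalue of an empirical Gram matrix away from zero. Mourtada and Rosasco (2022) avoid it for bounds in expectation, at the price of factors that diverge as the regularization vanishes. The Bayesian learning curves of Opper and Vivarelli (1999) and Sollich and Halees (2002) also describe the mean error. For Sobolev spaces, Krieg and Sonnleitner (2024) remove logarithms by averaging over the holes of the design. Our argument is a spectral counterpart of that idea.

We use the matrix Chernoff bound of Tropp (2012). It was extended to interior eigenvalues by Gittens and Tropp (2011), and to sums of eigenvalues, through exterior algebra, by Huang (2018). We also use an inequality of Delyon (2009) and the method of mixtures, as in Abbasi-Yadkori et al. (2011). Our lower bound is a multiscale version of the classical coupon collector example.

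**Statement of contributions:** we allow some eigenvalues of the Gram matrix to be small and compute what each of them costs. This gives:

- a confidence bound for the PSV estimator under the additive condition $M\gtrsim k(E+\log(1/\alpha))$ (Theorem 4);
- a stabilized estimator with the same communication cost, whose bound does not deteriorate as the noise vanishes (Theorem 4);
- a matching lower bound for every spectrum, which also applies to centralized estimators (Theorems 2 and 5).

We also show that the PSV bound is false when read literally as a confidence bound, because a term of order $\log(1/\alpha)/M$ is missing (Proposition 7). Theorem 4 supplies that term.

**Structure of the manuscript:** Sections 2 and 3 introduce the model and its KL expansion. Section 4 defines the estimators, Section 5 states the main results, and Section 6 examines examples. Section 7 concludes. All proofs are in the appendix.

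## 2. THE BAYESIAN ESTIMATION PROBLEM

### 2.1 The measurements model

The data are
$$y_m=f(x_m)+\nu_m,\qquad m=1,\dots,M. \tag{1}$$
The locations $x_m$ are i.i.d. with law $\mu$ on a compact set $\mathcal X$. The field $f$ is Gaussian, with mean zero and continuous covariance $K$, and $\nu_m\sim\mathcal N(0,\sigma^2)$ with $\sigma>0$. All these variables are independent. We write $\boldsymbol x,\boldsymbol y,\boldsymbol\nu$ for the stacked vectors.

### 2.2 The Bayesian estimator

The error of an estimator $f_\star$ is
$$\mathrm{Err}(f_\star):=\mathbb E\Big[\int_{\mathcal X}(f-f_\star)^2d\mu\ \Big|\ \boldsymbol x\Big].$$
For every $\boldsymbol x$ it is minimized by the posterior mean $\widehat f_{\rm MAP}$. Since the error is random, we study its quantiles
$$q_\alpha(f_\star):=\min\{u:\ \mathbb P[\mathrm{Err}(f_\star)>u]\le\alpha\}.$$
Throughout, $t:=\log(1/\alpha)$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. Euler's number is written $\mathrm e$.

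## 3. THE KL EXPANSION OF THE FIELD

Write $K(x,x')=\sum_{e\ge1}\lambda_e\phi_e(x)\phi_e(x')$. The eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ are summable, and the $\phi_e$ are continuous and orthonormal in $L^2(\mu)$. We make the same assumption as PSV.

**Assumption 1.** $|\phi_e(x)|\le\sqrt k$ for all $e$ and $x$.

Fix $E\ge1$ with $\lambda_E>0$. Then
$$f=\sum_{e\le E}a_e\phi_e+\sum_{i\ge1}b_i\sqrt{\lambda_{E+i}}\,\phi_{E+i},$$
with independent $a_e\sim\mathcal N(0,\lambda_e)$ and $b_i\sim\mathcal N(0,1)$. Set
$$\mathcal S:=\operatorname{span}(\phi_1,\dots,\phi_E),\qquad \Lambda:=\operatorname{diag}(\lambda_1,\dots,\lambda_E),\qquad \tau:=\sum_{e>E}\lambda_e .$$
Every estimator with values in $\mathcal S$ has error at least $\tau$.

## 4. FINITE-DIMENSIONAL APPROXIMATIONS OF THE MAP ESTIMATOR

### 4.1 A compact form of model (1)

Let $g(x):=(\phi_e(x))_{e\le E}$ and $z(x):=(\sqrt{\lambda_{E+i}}\,\phi_{E+i}(x))_{i\ge1}$, so that $\|z(x)\|^2\le k\tau$. Let $G$ and $Z$ have rows $g(x_m)^T$ and $z(x_m)^T$. Then
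$$\boldsymbol y=G\boldsymbol a+Z\boldsymbol b+\boldsymbol\nu .$$
Put $\Gamma:=G^TG/M$ and $\rho:=\sigma^2/M$. We denote by $\Gamma_n$ the leading $n\times n$ block of $\Gamma$.

### 4.2 The estimator $\widehat f$

The PSV estimator is $\widehat f(x):=g(x)^TH\boldsymbol y$, where
$$H:=(\Gamma+\rho\Lambda^{-1})^{-1}\frac{G^T}{M}=\Lambda G^T(G\Lambda G^T+\sigma^2I)^{-1}.$$
It depends on the data only through $\Gamma$ and $G^T\boldsymbol y/M$. Both are averages of local quantities, so consensus computes them.

### 4.3 The stabilized estimator $\widetilde f$

Cohen and Migliorati (2017) discard the whole least squares estimate when $\Gamma$ is ill conditioned. We discard only the badly sampled directions, choosing them so that little prior variance is lost.

Identify $\mathbb R^n$ with the span of the first $n$ coordinates, and let $P_n$ be the orthogonal projector onto it. Put $\delta_n:=\lambda_n-\lambda_{n+1}$ for $n<E$ and $\delta_E:=\lambda_E$. Then $\Lambda=\sum_{n\le E}\delta_nP_n$.

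Start from $V_0:=\{0\}$. Let $V_n$ be a maximal subspace, with $V_{n-1}\subseteq V_n\subseteq\mathbb R^n$, on which the quadratic form $\Gamma-\varepsilon I$ is positive definite. Here $\varepsilon\in(0,1)$ is a design parameter. Concretely, restrict the form to the complement of $V_{n-1}$ in $\mathbb R^n$ that is orthogonal with respect to the form, and add its positive spectral subspace to $V_{n-1}$. By Sylvester's law of inertia,
$$\dim V_n=n-N_n,\qquad N_n:=\#\{\text{eigenvalues of }\Gamma_n\text{ that are}\le\varepsilon\}. \tag{2}$$

With $\widetilde P_n$ the orthogonal projector onto $V_n$, define
$$\widetilde\Lambda:=\sum_{n\le E}\delta_n\widetilde P_n,\qquad Q:=\widetilde\Lambda^{1/2}\big(\widetilde\Lambda^{1/2}\Gamma\widetilde\Lambda^{1/2}+\rho I\big)^{-1}\widetilde\Lambda^{1/2},$$
$$\widetilde H:=Q\frac{G^T}M=\widetilde\Lambda G^T(G\widetilde\Lambda G^T+\sigma^2I)^{-1},\qquad \widetilde f(x):=g(x)^T\widetilde H\boldsymbol y .$$
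Each agent computes $\widetilde f$ from the same two averages as $\widehat f$, without using $k$ or $\alpha$. If $\Gamma\succ\varepsilon I$, then $\widetilde f=\widehat f$.

## 5. STATISTICAL CHARACTERIZATION

Fix the spectrum $(\lambda_e)$ and the numbers $k,\sigma,M,\alpha$. Let
$$\mathrm{Opt}:=\sup\, q_\alpha(\widehat f_{\rm MAP}),$$
where the supremum runs over all $(\mathcal X,\mu,K)$ with this spectrum that satisfy Assumption 1. No confidence bound expressed through these quantities can be smaller than $\mathrm{Opt}$, whichever estimator it concerns.

For real $m>0$ define
$$w_n(m):=\min\Big\{1,\ \max\Big\{\exp\Big(1-\frac m{kn}\Big),\ \frac{kt}m\Big\}\Big\},$$
$$\Psi(m):=\underbrace{\sum_{e\ge1}\frac{\sigma^2\lambda_e}{m\lambda_e+\sigma^2}}_{=:L(m)}+\underbrace{\sum_{n\ge1}(\lambda_n-\lambda_{n+1})\lfloor n\,w_n(m)\rfloor}_{=:\Phi(m)} .$$
The term $L$ is the cost of noise, and $\Phi$ is the cost of holes in the design. The two entries of the maximum correspond to many typical small holes and to one rare large hole.

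**Theorem 2.** If $k\ge4$ and $\alpha\le1/20$, then $\mathrm{Opt}\ge\Psi(16M)/20$.

To match this bound we must control the counts $N_n$. Let $s_j^-$ and $s_j^+$ denote the sums of the $j$ smallest and the $j$ largest eigenvalues of a matrix. Let $c(u):=1-u+u\log u$.

**Theorem 3.** Under Assumption 1, for $1\le j\le n\le E$ and $\varepsilon\in(0,1)$, each of the events $\{s_j^-(\Gamma_n)\le\varepsilon j\}$ and $\{s_j^+(\Gamma_n)\ge j/\varepsilon\}$ has probability at most
$$\binom nj\exp\Big(-c(\varepsilon)\frac{jM}{kn}\Big).$$

The useful feature is the factor $j$ in the exponent, which is available because each sample contributes a matrix of rank one.

Call a pair $(n,j)$ with $1\le j\le n\le E$ *admissible* if
$$c(\varepsilon)\ge\frac{nk}M\Big(\log\frac{20n}j+\frac tj\Big). \tag{3}$$
Our only sample size condition is
$$c(\varepsilon)\ge\frac{k(3E+t)}M . \tag{4}$$
Since $\log20<3$, it makes every pair $(n,n)$ admissible. We can thus define the deterministic quantities
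$$J(n):=\min\{j:(n,j)\text{ admissible}\}-1,\qquad R:=\sum_{n\le E}\delta_nJ(n),$$
$$W:=\operatorname{diag}\Big(\frac{M\lambda_e}{\varepsilon M\lambda_e+\sigma^2}\Big)_{e\le E},\qquad d:=\operatorname{tr}W,$$
$$A:=\frac{k\tau}{\varepsilon^2M}\Big(\sqrt d+\sqrt{2\log(3/\alpha)}\Big)^2,\qquad \chi:=\frac{2M\lambda_{E+1}+k\tau\log\frac{6M}{k\alpha}}{4\sigma^2}.$$

**Theorem 4.** Let Assumption 1 hold, and let $\alpha,\varepsilon\in(0,1)$ satisfy (4). With probability at least $1-\alpha$, both
$$\mathrm{Err}(\widetilde f)\le\tau+\frac{\sigma^2d}M+\frac{6R}{\varepsilon^2}+A \tag{5}$$
and
$$\mathrm{Err}(\widehat f)\le\tau+\frac{\sigma^2d}M+\frac{6R}{\varepsilon^2}+\Big(\sqrt A+\frac{\sqrt{6\chi R}}\varepsilon\Big)^2 . \tag{6}$$

In this notation, the condition and the bound of PSV read
$$c(\varepsilon)\ge\frac{Ek}M\log\frac E\alpha,\qquad \mathrm{Bnd}(E)=\tau+\frac{\sigma^2d+k\tau\operatorname{tr}W^2}{(1-\alpha)M}. \tag{7}$$
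If their condition holds with $\alpha/20$ in place of $\alpha$, then $R=0$ and (6) becomes $\tau+\sigma^2d/M+A$. The term $A$ corrects the last term of (7). It involves the sum of $d$ and $t$, whereas the corresponding term in Hsu et al. (2014, Thm. 2) involves their product.

Beyond that regime the price is $R$, and the next theorem shows that this price is the right one.

**Theorem 5.** Let Assumption 1 hold and let $\alpha\le1/20$.

(i) If $\max\{E,t\}\le M/(10k)$ and $\varepsilon=1/4$, then
$$q_\alpha(\widetilde f)\le27\tau+96\,\Psi(M/10),\qquad q_\alpha(\widehat f)\le53\tau+96(1+2\chi)\Psi(M/10).$$

(ii) If $k\ge4$, then for every spectrum, every $\sigma>0$ and every $M$,
$$\frac1{20}\Psi(16M)\le\mathrm{Opt}\le123\,\Psi(M/10). \tag{8}$$

If $t\le M/(10k)$, the upper bound in (8) is achieved by $\widetilde f$ with $\varepsilon=1/4$ and
$$E=E_\star:=\#\{e\le M/(10k):\ M\lambda_e\ge10\sigma^2\}.$$
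If $t>M/(10k)$ or $E_\star=0$, it is achieved by the zero estimator.

Thus, up to universal factors in the error and in $M$, the guarantee for $\widetilde f$ in (i) is optimal among estimators with values in $\mathcal S$. The same holds for $\widehat f$ whenever $\chi$ is bounded. With $E_\star$ eigenfunctions, a number that does not depend on $\alpha$, the network matches the best centralized guarantee in the same sense.

## 6. ASSESSMENTS ON EXAMPLES

For polynomial spectra the factors multiplying $M$ in (8) affect only constants.

**Corollary 6.** Let $C^{-1}n^{-\beta}\le\lambda_n\le Cn^{-\beta}$ with $\beta>1$.

(i) If $k\ge4$, $\sigma^2\le M$ and $\log20\le t\le M/(10k)$, then, with constants depending only on $C$ and $\beta$,
$$\mathrm{Opt}\asymp\Big(\frac{\sigma^2}M\Big)^{1-1/\beta}+\Big(\frac kM\Big)^{\beta-1}+\Big(\frac{kt}M\Big)^{\beta}. \tag{9}$$

(ii) Fix $k$, and let $M\to\infty$ with $E=o(M)$ and $t=o(ME^{1/\beta-1})$. For a suitable sequence $\varepsilon\to1$, uniformly in $\sigma$,
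$$q_\alpha(\widetilde f)\le(1+o(1))\Big(\tau+\sum_{e\le E}\frac{\sigma^2\lambda_e}{M\lambda_e+\sigma^2}\Big).$$

Under the condition in (7), the term $\tau$ alone is at least of order $\big(k(t+\log(M/k))/M\big)^{\beta-1}$. Formula (9) removes the logarithm and raises the exponent of the confidence term from $\beta-1$ to $\beta$.

For example, take $\beta=2$, as for the first-order spline kernel, with $k$ and $\sigma$ fixed. Under (7), an error $O(M^{-1/2})$ is available only for $t=O(M^{1/2})$. By Theorem 5 and (9) it is available for $t=O(M^{3/4})$, and this range cannot be enlarged over the class. The estimator $\widetilde f$ achieves it with $E\asymp M^{1/2}$. The unmodified $\widehat f$ achieves it with $E\asymp M^{3/4}$, since then $\chi=O(1)$.

The last two statements explain the form of $A$ and the need for stabilization.

**Proposition 7.** Let $\mu$ be uniform on $[0,1]$ and $K(x,x')=1+\cos(\pi x)\cos(\pi x')$. Take $E=1$, $k=2$, $\varepsilon=0.75$, $\sigma^2=0.05$ and $\alpha=0.01$. For all large $M$ the condition in (7) holds, yet $\mathbb P[\mathrm{Err}(\widehat f)>\mathrm{Bnd}(1)]>0.05$.

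**Proposition 8.** Let $E\ge2$ be a power of two, $M\ge E$ and $\alpha<\frac12\exp(-2M/E)$. For each $\sigma\le1$ there is a kernel with $k=4$ and nonzero eigenvalues $\lambda_1=\dots=\lambda_E=1$, $\lambda_{E+1}=1/2$, such that $q_\alpha(\widehat f)\ge1/(4\sigma^2M)$.

The choice $E\ge128$, $M=40E$, $t=81$ satisfies the hypotheses of both Proposition 8 and Theorem 5(i). As $\sigma\to0$, the quantile of $\widehat f$ then diverges while that of $\widetilde f$ stays bounded. Hence (5) is false for $\widehat f$.

## 7. CONCLUSIONS

Distributed Gaussian regression admits confidence bounds once $M$ is of order $k(E+\log(1/\alpha))$. After a local stabilization step, these bounds are the best that the spectrum and the eigenfunction bound allow.

Two questions remain open. The constants in (8) are not optimized, and for exponentially decaying spectra the factors multiplying $M$ affect the order of the error. We have also not determined the worst-case quantile of the unmodified estimator when $\chi$ is large.

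## REFERENCES

Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems 24*, 2011.

A. Cohen, M. A. Davenport, and D. Leviatan. On the stability and accuracy of least squares approximations. *Foundations of Computational Mathematics*, 13, 2013.

A. Cohen and G. Migliorati. Optimal weighted least-squares methods. *SMAI Journal of Computational Mathematics*, 3, 2017.

B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14, 2009.

A. Gittens and J. A. Tropp. Tail bounds for all eigenvalues of a sum of random matrices. arXiv:1104.4513, 2011.

D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. *Foundations of Computational Mathematics*, 14, 2014.

D. Huang. A generalized Lieb's theorem and its applications to spectrum estimates for a sum of random matrices. arXiv:1808.05550, 2018.

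L. Kämmerer, T. Ullrich, and T. Volkmer. Worst-case recovery guarantees for least squares approximation using random samples. *Constructive Approximation*, 54, 2021.

D. Krieg and M. Sonnleitner. Random points are optimal for the approximation of Sobolev functions. *IMA Journal of Numerical Analysis*, 44, 2024.

J. Mourtada and L. Rosasco. An elementary analysis of ridge regression with random design. arXiv:2203.08564, 2022.

M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *Advances in Neural Information Processing Systems 11*, 1999.

G. Pillonetto, L. Schenato, and D. Varagnolo. Statistical bounds for distributed Gaussian regression algorithms. Cited as PSV.

G. Pillonetto, L. Schenato, and D. Varagnolo. Distributed multi-agent Gaussian regression via finite-dimensional approximations. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 41, 2019. Numbering as in arXiv:1708.00194.

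P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 14, 2002.

J. A. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

## APPENDIX

## Appendix A. PRELIMINARY RESULTS

We quote two facts from Tropp (2012, Thm. 1.1, Lemmas 3.4 and 5.8). Let $X$ be a sum of independent symmetric $p\times p$ matrices $X_m$ with $0\preceq X_m\preceq I$. Then
$$\mathbb E\operatorname{tr}\exp X\le\operatorname{tr}\exp\big((\mathrm e-1)\mathbb EX\big). \tag{A.1}$$
If moreover $\mathbb EX=vI$, then for $0<u<1<u'$,
$$\mathbb P[\lambda_{\min}(X)\le uv]\le p\,\mathrm e^{-c(u)v},\qquad \mathbb P[\lambda_{\max}(X)\ge u'v]\le p\,\mathrm e^{-c(u')v}. \tag{A.2}$$

The next lemma combines Delyon's inequality with a Gaussian mixture.

**Lemma 9.** Let $\xi_1,\dots,\xi_M$ be i.i.d., bounded, centered vectors in $\mathbb R^p$. Put $S:=\sum_m\xi_m$ and $U:=\frac13\sum_m\xi_m\xi_m^T+\frac{2M}3\mathbb E[\xi_1\xi_1^T]$. For any deterministic $U_0\succ0$, with probability at least $1-\alpha'$,
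$$S^T(U+U_0)^{-1}S\le\operatorname{tr}(U_0^{-1}U)+2\log(1/\alpha').$$

*Proof.* The function $\log(1+u+u^2/3)-u+u^2/6$ vanishes at $0$ and has derivative $(u^3/9)/(1+u+u^2/3)$. Hence $\exp(u-u^2/6)\le1+u+u^2/3$ for all real $u$. For a fixed vector $v$ this gives
$$\mathbb E\exp\big(v^T\xi_m-(v^T\xi_m)^2/6\big)\le\exp\big(\mathbb E(v^T\xi_m)^2/3\big).$$
By independence, $\mathbb E\exp(v^TS-v^TUv/2)\le1$. Integrating over $v\sim\mathcal N(0,U_0^{-1})$ yields
$$\mathbb E\Big[\det(I+U_0^{-1}U)^{-1/2}\exp\big(\tfrac12S^T(U+U_0)^{-1}S\big)\Big]\le1 .$$
Conclude with Markov's inequality and $\log\det(I+U_0^{-1}U)\le\operatorname{tr}(U_0^{-1}U)$. □

## Appendix B. PROBABILISTIC BOUNDS ON THE EIGENVALUES OF $\Gamma_n$

**Proof of Theorem 3.** For a symmetric $n\times n$ matrix $X$, its additive compound $X^{[j]}$ acts on $\bigwedge^j\mathbb R^n$ by
$$X^{[j]}(v_1\wedge\dots\wedge v_j)=\sum_{i\le j}v_1\wedge\dots\wedge Xv_i\wedge\dots\wedge v_j .$$
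It is symmetric, has size $\binom nj$, and depends linearly on $X$. Taking wedges of eigenvectors shows that its eigenvalues are the sums of $j$ eigenvalues of $X$ with distinct indices.

Let $v_m:=(\phi_e(x_m))_{e\le n}$ and $X_m:=(v_mv_m^T)^{[j]}/(kn)$. Since $v_mv_m^T$ has rank at most one, every eigenvalue of its compound is $0$ or $\|v_m\|^2\le kn$. So $0\preceq X_m\preceq I$. By orthonormality, $\mathbb EX_m=I^{[j]}/(kn)=\frac j{kn}I$.

The extreme eigenvalues of $\sum_mX_m$ are $\frac M{kn}s_j^\pm(\Gamma_n)$. Apply (A.2) with $u=\varepsilon$ and $u'=1/\varepsilon$, and note that
$$c(1/\varepsilon)=\int_\varepsilon^1\frac{-\log u}{u^2}\,du\ge\int_\varepsilon^1(-\log u)\,du=c(\varepsilon).\qquad\square$$

**Lemma 10.** Under (4) there is an event $\mathcal E_1$, of probability at least $1-\alpha/3$, on which for all $n\le E$
$$N_n\le J(n),\qquad s^+_{J(n)+1}(\Gamma_n)\le\frac{J(n)+1}\varepsilon,\qquad\operatorname{tr}\Gamma_n\le\frac n\varepsilon .$$

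*Proof.* For each $j\le E$ let $n_j$ be the largest $n$ such that $(n,j)$ is admissible. Let $\mathcal E_1$ be the event that none of the events of Theorem 3 occurs at the pairs $(n_j,j)$. By (3) and $\binom nj\le(\mathrm en/j)^j$, its complement has probability at most $2\alpha\sum_{j\ge1}(\mathrm e/20)^j<\alpha/3$.

By Cauchy interlacing, $s_j^-(\Gamma_n)$ is nonincreasing and $s_j^+(\Gamma_n)$ is nondecreasing in $n$. On $\mathcal E_1$, every admissible pair therefore satisfies $s_j^-(\Gamma_n)>\varepsilon j$ and $s_j^+(\Gamma_n)<j/\varepsilon$. The first inequality forces $N_n<j$. Take $j=J(n)+1$ and $j=n$. □

## Appendix C. PROOF OF THEOREM 4

For an $E\times M$ matrix $F$ and a covariance $\Sigma$, put
$$D(F;\Sigma):=\operatorname{tr}\big[(I-FG)\Sigma(I-FG)^T\big]+\sigma^2\|F\|_F^2 .$$
If $F$ depends only on $\boldsymbol x$, orthonormality and the independence of $\boldsymbol a,\boldsymbol b,\boldsymbol\nu$ give
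$$\mathrm{Err}(g^TF\boldsymbol y)=D(F;\Lambda)+\|FZ\|_F^2+\tau. \tag{C.1}$$
By the standard linear Gaussian formulas, $H$ minimizes $D(\cdot\,;\Lambda)$, and $D(\widetilde H;\widetilde\Lambda)=\rho\operatorname{tr}Q$.

### C.1 Deterministic bounds on $Q$

Let $T:=\widetilde\Lambda^{1/2}$. Its range lies in $V_E$, so $T\Gamma T\succeq\varepsilon\widetilde\Lambda$. Also $\widetilde\Lambda\preceq\Lambda$. Since inversion reverses the order,
$$Q\preceq\widetilde\Lambda(\varepsilon\widetilde\Lambda+\rho I)^{-1}=\frac{I-\rho(\varepsilon\widetilde\Lambda+\rho I)^{-1}}\varepsilon\preceq\frac{I-\rho(\varepsilon\Lambda+\rho I)^{-1}}\varepsilon=W\preceq\frac I\varepsilon. \tag{C.2}$$
Moreover,
$$Q\Gamma Q\preceq Q,\qquad QW^{-1}Q\preceq Q,\qquad \|\widetilde H\|^2=\frac{\|Q\Gamma Q\|}M\le\frac1{\varepsilon M}. \tag{C.3}$$
The first relation follows from $T\Gamma T\preceq T\Gamma T+\rho I$. The second follows from $\|W^{-1/2}Q^{1/2}\|\le1$, which restates $Q\preceq W$.

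### C.2 Bounding $D(H;\Lambda)$ and $D(\widetilde H;\Lambda)$

Let $\Theta:=\Lambda-\widetilde\Lambda=\sum_n\delta_n(P_n-\widetilde P_n)$. By (2), $P_n-\widetilde P_n$ is an orthogonal projector of rank $N_n$ with range in $\mathbb R^n$.

Work on $\mathcal E_1$. If $N_n\ge1$, then $J(n)\ge1$, and Ky Fan's maximum principle gives
$$\operatorname{tr}\big[\Gamma(P_n-\widetilde P_n)\big]\le s^+_{J(n)+1}(\Gamma_n)\le2J(n)/\varepsilon .$$
If $N_n=0$, this trace is zero. Hence $\operatorname{tr}\Theta\le R$ and $\operatorname{tr}(\Gamma\Theta)\le2R/\varepsilon$. For $X:=(I-\widetilde HG)\Theta^{1/2}$ we obtain
$$\|X\|_F^2\le\Big(\sqrt{\operatorname{tr}\Theta}+\|\widetilde H\|\sqrt{M\operatorname{tr}(\Gamma\Theta)}\Big)^2\le\Big(1+\frac{\sqrt2}\varepsilon\Big)^2R\le\frac{6R}{\varepsilon^2}. \tag{C.4}$$
Since $D$ is affine in $\Sigma$,
$$D(H;\Lambda)\le D(\widetilde H;\Lambda)=\rho\operatorname{tr}Q+\|X\|_F^2\le\frac{\sigma^2d}M+\frac{6R}{\varepsilon^2}. \tag{C.5}$$
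If $\tau=0$, then $Z=0$ and the theorem is proved. Assume from now on that $\tau>0$.

### C.3 Bounding $\|\widetilde HZ\|_F^2$

Put $C:=G^TZ/M$, $t':=\log(3/\alpha)$, $\eta:=\sqrt{d/(2t')}$ and
$$B:=\frac{\Gamma+2I}3+\frac\eta\varepsilon W^{-1}.$$
Truncate $z$ to finitely many coordinates. Apply Lemma 9 with $\alpha'=\alpha/3$,
$$\xi_m=g(x_m)\otimes z(x_m),\qquad U_0=k\tau M\,\frac\eta\varepsilon\,W^{-1}\otimes I .$$
The $\xi_m$ are centered by orthogonality, and $S$ is the vectorization of $MC$. From $\|z\|^2\le k\tau$ and $\mathbb E[gg^T]=I$ we get
$$U+U_0\preceq k\tau M\,B\otimes I,\qquad \operatorname{tr}(U_0^{-1}U)\le\frac{\varepsilon\operatorname{tr}[W(\Gamma+2I)]}{3\eta}.$$
So, with probability at least $1-\alpha/3$,
$$\operatorname{tr}(C^TB^{-1}C)\le\frac{k\tau}M\Big(\frac{\varepsilon\operatorname{tr}[W(\Gamma+2I)]}{3\eta}+2t'\Big). \tag{C.6}$$
The left side increases with the truncation level, and the right side does not depend on it. Hence (C.6) holds without truncation on an event $\mathcal E_2$ of probability at least $1-\alpha/3$.

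The diagonal of $W$ is nonincreasing, so $W$ is a nonnegative combination of the $P_n$. On $\mathcal E_1$, Lemma 10 then gives $\operatorname{tr}(W\Gamma)\le d/\varepsilon$. The bracket in (C.6) is thus at most $d/\eta+2t'$. By (C.2) and (C.3),
$$\|QBQ\|\le\frac1{3\varepsilon}+\frac2{3\varepsilon^2}+\frac\eta{\varepsilon^2}\le\frac{1+\eta}{\varepsilon^2}.$$
Since $\widetilde HZ=QC$, on $\mathcal E_1\cap\mathcal E_2$ we have
$$\|\widetilde HZ\|_F^2\le\|QBQ\|\operatorname{tr}(C^TB^{-1}C)\le\frac{k\tau}{\varepsilon^2M}(1+\eta)\Big(\frac d\eta+2t'\Big)=A. \tag{C.7}$$
Together with (C.1) and (C.5), this proves (5).

### C.4 Bounding $\|HZ\|_F^2$

Let $\Sigma_y:=G\Lambda G^T+\sigma^2I$. Then $H\Sigma_y=\Lambda G^T$ and $\widetilde H\Sigma_y=\widetilde\Lambda G^T+\widetilde HG\Theta G^T$. Subtracting gives
$$H-\widetilde H=XY,\qquad Y:=\Theta^{1/2}G^T\Sigma_y^{-1}.$$
Because $\Theta\preceq\Lambda$,
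$$Y^TY\preceq\Sigma_y^{-1}(\Sigma_y-\sigma^2I)\Sigma_y^{-1}\preceq I/(4\sigma^2).$$
Consequently,
$$\|HZ\|_F\le\|\widetilde HZ\|_F+\|X\|_F\,\frac{\|Z\|}{2\sigma}. \tag{C.8}$$

To bound $\|Z\|$, truncate $z$ again and apply (A.1) to the matrices $z(x_m)z(x_m)^T/(k\tau)$. Put $\theta_i:=(\mathrm e-1)M\lambda_{E+i}/(k\tau)$. Subtracting the dimension from both sides of (A.1) and using $\mathrm e^u-1\le u\mathrm e^u$ gives
$$\mathbb E\big[\exp(\|Z\|^2/(k\tau))-1\big]\le\sum_i(\mathrm e^{\theta_i}-1)\le(\mathrm e-1)\frac Mk\,\mathrm e^{\theta_1}.$$
Monotone convergence removes the truncation. Condition (4) implies $M/k\ge3$. By Markov's inequality, on an event $\mathcal E_3$ of probability at least $1-\alpha/3$,
$$\exp(\|Z\|^2/(k\tau))\le1+\frac{3(\mathrm e-1)M}{k\alpha}\mathrm e^{\theta_1}\le\frac{6M}{k\alpha}\mathrm e^{\theta_1}.$$
This implies $\|Z\|^2\le4\sigma^2\chi$. On $\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, insert this bound, (C.4) and (C.7) into (C.8). Then (C.1) and (C.5) give (6). □

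## Appendix D. PROOF OF THEOREMS 2 AND 5

Write $\Delta_n:=\lambda_n-\lambda_{n+1}$ for all $n\ge1$. For $s=m/k$ put
$$\kappa_n:=\lfloor n\min\{1,\mathrm e^{1-s/n}\}\rfloor,\qquad w:=\min\{1,t/s\},$$
$$\Phi_1:=\sum_n\Delta_n\kappa_n,\qquad\Phi_2:=\sum_n\Delta_n\lfloor nw\rfloor .$$
Then $\max\{\Phi_1,\Phi_2\}\le\Phi(m)\le\Phi_1+\Phi_2$.

### D.1 The lower bound

Take $m=16M$ and $p:=2/k\le1/2$, so that $s=8Mp$. We repeatedly use $1-u>\mathrm e^{-2u}$ for $0<u\le1/2$.

*The kernel.* Fix a large integer $r$. Let $\mathcal X$ consist of $2^r+1$ disjoint closed unit intervals, with $\mu$ uniform on each. The first $2^r$ intervals are called active and have mass $p2^{-r}$ each. The last has mass $1-p$, and every $\phi_e$ vanishes on it.

For $e-1=l2^r+i$ with $0\le i<2^r$, define $\phi_e$ at local coordinate $u\in[0,1]$ of the $v$-th active interval as
$$p^{-1/2}\,\mathrm{wal}_i(v)\,\gamma_l(u),\qquad\gamma_0=1,\quad\gamma_l(u)=\sqrt2\cos(\pi lu)\ \ (l\ge1).$$
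Here $\mathrm{wal}_i$ are the $\pm1$-valued Walsh functions in Paley order. The $\phi_e$ are continuous, orthonormal and bounded by $\sqrt k$. So $K=\sum_e\lambda_e\phi_e\otimes\phi_e$ belongs to the class defining $\mathrm{Opt}$.

For $n\le2^r$ let $n'$ be the largest power of two not exceeding $n$. Group the active intervals into $n'$ consecutive cells of mass $p/n'$. The first $n'$ eigenfunctions span the indicators of these cells. Let $Y_n$ be the number of cells containing no sample, and let $O_n\preceq P_n$ be the projector, in coefficient space, onto the span of their indicators.

The prior covariance $\sum_n\Delta_nP_n$ dominates $\sum_{n\le2^r}\Delta_nO_n$. Given $\boldsymbol x$, we can therefore write $f$ as a sum of two independent Gaussian fields, one of which has the latter covariance. That field vanishes at all samples, so it is independent of the data and of the other field. Hence
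$$\mathrm{Err}(\widehat f_{\rm MAP})\ge\sum_{n\le2^r}\Delta_nY_n. \tag{D.1}$$

*Small holes.* Since $n'>n/2$,
$$\mathbb EY_n=n'(1-p/n')^M\ge\frac n2\,\mathrm e^{-s/n}\ge\frac{\kappa_n}{2\mathrm e}.$$
The events that two given cells are empty are negatively correlated, so $\mathbb EY_n^2\le\mathbb EY_n+(\mathbb EY_n)^2$. When $\kappa_n\ge1$, this is at most $(1+2\mathrm e)(\mathbb EY_n)^2$.

Let $Y$ be the part of the sum in (D.1) over the indices with $\kappa_n\ge1$. Minkowski's inequality gives $\mathbb EY^2\le(1+2\mathrm e)(\mathbb EY)^2$. By the Paley-Zygmund inequality,
$$\mathbb P[Y\ge\mathbb EY/3]\ge\frac4{9(1+2\mathrm e)}>\frac1{20}\ge\alpha .$$
Letting $r\to\infty$ gives $\mathrm{Opt}\ge\Phi_1/(6\mathrm e)$.

*One large hole.* If $w>1/2$, set $h:=1$. Otherwise let $h\le1$ be the power of two in $[2w,4w)$. In both cases $h\le4w$. Take $2^r\ge1/h$. A fixed cell of mass $ph$ is empty with probability
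$$(1-ph)^M>\mathrm e^{-2Mph}\ge\mathrm e^{-sw}\ge\alpha .$$
If $n\le2^r$ and $nw\ge1$, then $n'h$ is an integer with $n'h\ge\max\{1,nw/2\}$. The empty cell then consists of $n'h$ cells of mass $p/n'$, so $Y_n\ge\lfloor nw\rfloor/2$. By (D.1), letting $r\to\infty$ gives $\mathrm{Opt}\ge\Phi_2/2$.

*Noise.* By Markov's inequality, with probability at least $7/8$ at most $8Mp$ samples are active. Then $\sum_m\phi_e^2(x_m)\le16M$ for every $e$. If all the other coefficients are revealed, the posterior variance of the coefficient of $\phi_e$ becomes
$$\frac{\sigma^2\lambda_e}{\lambda_e\sum_m\phi_e^2(x_m)+\sigma^2}.$$
Revealing them cannot increase that variance. Summing over $e$ gives $\mathrm{Opt}\ge L(16M)$.

The three bounds give $\Psi(16M)\le(6\mathrm e+3)\,\mathrm{Opt}\le20\,\mathrm{Opt}$, which is Theorem 2. □

### D.2 The upper bounds

Now take $m=M/10$, $s=m/k$ and $\varepsilon=1/4$. Since $c(1/4)>2/5$, we have $c(\varepsilon)M/k>4s$. If $\max\{E,t\}\le s$, then (4) holds.

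We claim that $J(n)\le\lfloor nw_n(m)\rfloor$ for $n\le E$. This is clear if $w_n(m)=1$. Otherwise $j:=\lfloor nw_n(m)\rfloor+1$ satisfies $j\le n$, $j>n\mathrm e^{1-s/n}$ and $j>nt/s$. Hence
$$n\Big(\log\frac{20n}j+\frac tj\Big)\le n\Big(2+\frac sn\Big)+s\le4s,$$
so $(n,j)$ is admissible and the claim follows.

The sequence $\lfloor nw_n(m)\rfloor$ is nondecreasing and $\delta_E=\sum_{n\ge E}\Delta_n$. Therefore $R\le\Phi(m)$. Since $\varepsilon M\ge m$, we also have $\sigma^2d/M\le L(m)$. Finally, $d\le4E\le4s$ and $2\log(3/\alpha)\le4t\le4s$ give $A\le25.6\,\tau$. Thus (5) yields
$$q_\alpha(\widetilde f)\le27\tau+L(m)+96\,\Phi(m). \tag{D.2}$$
The bound for $\widehat f$ follows in the same way from (6) and $(u+v)^2\le2u^2+2v^2$. This proves (i).

For (ii), every index $e>E_\star$ satisfies $e>s$ or $m\lambda_e<\sigma^2$. The eigenvalues of the first kind sum to at most $\sum_{n>s}n\Delta_n\le\Phi(m)$, because $w_n(m)=1$ for $n\ge s$. Those of the second kind sum to at most $2L(m)$. So $\tau\le\Phi(m)+2L(m)$ at $E=E_\star$. There are three cases.

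- If $t\le s$ and $E_\star\ge1$, then (D.2) gives $q_\alpha(\widetilde f)\le123\,\Psi(m)$.
- If $E_\star=0$, the zero estimator has error $\sum_e\lambda_e\le2\Psi(m)$.
- If $t>s$, then $w_n(m)=1$ for all $n$, and the zero estimator has error $\sum_e\lambda_e=\Phi(m)$.

In each case $\widehat f_{\rm MAP}$ does at least as well. With Theorem 2, this proves (8). □

## Appendix E. PROOF OF THE STATEMENTS IN SECTION 6

### E.1 Proof of Corollary 6

(i) Let $m\in\{M/10,16M\}$, so that $1\le t\le s=m/k$. We have
$$L(m)\asymp\sum_n\min\{\lambda_n,\sigma^2/m\}\asymp(\sigma^2/m)^{1-1/\beta}.$$
Summation by parts writes $\Phi_1$ and $\Phi_2$ as nonnegative linear combinations of the eigenvalues. We may therefore take $\lambda_n=n^{-\beta}$, so that $\Delta_n\asymp n^{-\beta-1}$.

In $\Phi_1$, the indices $n\ge s$ contribute order $s^{1-\beta}$. Each index $n<s$ contributes $O(n^{-\beta}\mathrm e^{-s/n})=O(s^{-\beta})$. Thus $\Phi_1\asymp s^{1-\beta}$. Also
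$$\Phi_2\asymp\frac ts\sum_{n\ge s/t}n^{-\beta}\asymp(t/s)^\beta .$$
Now (8) gives (9).

(ii) Fix $\varepsilon$ and put $s:=c(\varepsilon)M/(2k)$. For large $M$, condition (4) holds and $t\le s$. By (3), any $j\le n$ exceeding $n\max\{20\mathrm e^{-s/n},t/s\}$ gives an admissible pair. Hence $J(n)\le20n\mathrm e^{-s/n}+\lfloor nt/s\rfloor$.

We have $\mathrm e^{-s/n}=O((n/s)^\beta)$, and summation by parts gives $\sum_{n\le E}\delta_nn^{1+\beta}=O(E)$. Therefore
$$R=O\big(Es^{-\beta}+(t/s)^\beta\big)=o(E^{1-\beta})=o(\tau).$$
Moreover, $A=O(\tau(E+t)/M)=o(\tau)$, and $\sigma^2d/M$ is at most $1/\varepsilon$ times the sum in the statement. These estimates are uniform in $\sigma$. Apply (5) and let $\varepsilon\to1$ sufficiently slowly. □

### E.2 Proof of Proposition 7

Here $\lambda_1=1$, $\phi_1=1$, $\lambda_2=1/2$ and $\phi_2=\sqrt2\cos(\pi x)$. By (C.1),
$$\mathrm{Err}(\widehat f)=\frac12+\frac{\sigma^2}{M+\sigma^2}+\frac{\big(\sum_m\phi_2(x_m)\big)^2}{2(M+\sigma^2)^2}.$$
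So $M(\mathrm{Err}(\widehat f)-\frac12)$ converges in law to $\sigma^2+\zeta^2/2$, with $\zeta$ standard normal. On the other hand,
$$M\big(\mathrm{Bnd}(1)-\tfrac12\big)\to\frac{\varepsilon^{-2}+\sigma^2/\varepsilon}{1-\alpha}<1.87 .$$
The limiting probability of exceeding the bound is at least $\mathbb P[\zeta^2>3.64]>0.05$. □

As $\alpha\to0$, the upper $\alpha$-quantile of $\zeta^2/2$ is asymptotic to $t$. A term of order $\tau t/M$, as in $A$, is therefore unavoidable.

### E.3 Proof of Proposition 8

Let $\mathcal X$ consist of $2E$ disjoint closed intervals of equal mass, paired into $E$ cells. Let $h_i$ be $\sqrt E$ times the indicator of cell $i$. Let $v$ equal $+1$ on one interval of each cell and $-1$ on the other. With $\sin\theta=\sigma/\sqrt M$ and $\cos\theta>0$, put
$$h_1':=\cos\theta\,h_1+\sin\theta\,v,\qquad\phi_{E+1}:=\cos\theta\,v-\sin\theta\,h_1 .$$
Obtain $\phi_1,\dots,\phi_E$ by applying a normalized Hadamard matrix to $(h_1',h_2,\dots,h_E)$. These $E+1$ functions are orthonormal and bounded by $2$. Since $\Lambda=I$, we may compute $\widehat f$ in the basis $(h_1',h_2,\dots,h_E)$.

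Cell 1 is empty with probability at least $\exp(-2M/E)$. In that case two samples share a cell, and with conditional probability at least $1/2$ the function $v$ takes both signs among the samples of some cell. The joint event has probability greater than $\alpha$.

On this event $G=[\sin\theta\,\boldsymbol v,\ G']$ and $Z=\cos\theta\,\boldsymbol v/\sqrt2$, where $\boldsymbol v:=(v(x_m))_m$ and $G'$ samples $h_2,\dots,h_E$. The squared distance of $\boldsymbol v$ from the range of $G'$ is at least $2$. Hence
$$u:=\boldsymbol v^T(G'G'^T+\sigma^2I)^{-1}\boldsymbol v\in[2/\sigma^2,\ M/\sigma^2].$$
By the Sherman-Morrison formula, the first entry of $HZ$ is
$$\frac{u\sin\theta\cos\theta}{\sqrt2\,(1+u\sin^2\theta)}\ge\frac{\cos\theta}{\sigma\sqrt{2M}} .$$
Since $\cos^2\theta\ge1/2$, (C.1) gives $\mathrm{Err}(\widehat f)\ge1/(4\sigma^2M)$. □
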